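# Budgeted Learning of Dependent Variables: When Greedy Allocation Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner that pays for each feature value must decide which values to buy. Li, Póczos, Szepesvári and Greiner (2010) proved that a greedy algorithm, IGA, minimizes expected KL divergence among non-sequential allocations when the variables are independent and the costs are uniform. We extend this exact optimality to dependent variables by running IGA on the connected components of a belief net.

For arbitrary structures, Dirichlet priors and costs, we give a condition, sharp up to ties, under which IGA is optimal among *all* allocations at every sufficiently large budget that it attains. For sufficiently strong BDe priors, the conclusion holds at small budgets too. For complete components we give explicit constants. In particular, with uniform costs, a common arity and BDe pseudo-counts of at least 2, round-robin is optimal on a complete network with any number of nodes and any number of instances. The earlier statement of this kind concerned two nodes. The proofs rest on a lower bound on the KL risk of partially observed data that is exact when only complete instances are present.

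## 1. Introduction

Imagine a laboratory that knows the dependency structure of a panel of assays, but not the conditional probabilities. Specimens are plentiful, each assay has a price, and the purchases must be planned in advance. The laboratory could run the whole panel on a few specimens, or run different parts of it on many. There are exponentially many parts to choose from, and the posterior after partial observations is a large mixture. Even evaluating one plan can be difficult.

Li et al. (2010) formalized this task as *budgeted distribution learning*. Their main optimality theorem (their Proposition 4) covers independent variables. For dependent variables, their only optimality statement (their Proposition 6) concerns a two-node network with a BDe prior and uniform costs. We determine, for general networks, when the greedy plan remains exactly optimal.

Section 2 fixes the model. Section 3 applies IGA to components and gives the main result, a threshold for its optimality. Section 4 gives explicit guarantees at all attained budgets for complete networks, followed by examples on both sides of the threshold. The longer proofs are in the Appendix.

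### 1.1. Related Work

The objective comes from Tong & Koller (2001), and the problem and IGA come from Li et al. (2010). Greedy allocation for separable convex objectives, and its analysis by a Lagrange multiplier, are classical (Everett, 1963; Fox, 1966). We use that argument to divide the budget *between* components. Our contribution concerns allocations *within* a component, where the objective is not separable.

The choice between complete and incomplete records has a long history in experimental design (Hocking & Smith, 1970). Recent work gives asymptotically optimal mixtures for a causal effect (Mareis, 2026), and a criterion for partial records to improve the asymptotic variance of a tail-risk estimate (arXiv:2612.45625). Our threshold is a cost-weighted Bayesian form of the familiar first-order design condition (Kiefer & Wolfowitz, 1960; Chaloner & Verdinelli, 1995). Such conditions concern the leading term of the risk, of order $1/n$. Exchanging one complete instance for partial ones changes the risk by order $1/n^2$, so they do not establish exact optimality. We compare the actual Bayes risks of all integer allocations.

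Hamura (2023) studies when free marginal counts improve a multinomial estimator under KL loss. In our problem those counts displace complete instances.

Our lower bound follows Brown & Gajek (1990) in integrating a Cramér–Rao inequality against the prior. Its cube-root scale goes back to Wilson & Hilferty (1931). Dytso et al. (2020) give Cramér–Rao bounds for Bregman losses that have the correct order in Poisson and binomial models. Here we need both the correct leading constant and equality when no partial data are added.

## 2. Budgeted Distribution Learning

Fix a directed acyclic graph on $X_1,\dots,X_d$, where each variable takes finitely many values, at least two. A *row* $w=(i,u)$ consists of a node and an assignment to its parents. The rows have independent priors $\theta_w\sim\mathrm{Dir}(\alpha_w)$, with positive real pseudo-counts $\alpha_{wx}$. Write
$$\pi_w=\pi_w(\theta)=P_\theta(X_{\mathrm{pa}(i)}=u).$$
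This quantity does not depend on $\theta_w$.

An *allocation* $A$ is a finite list of sets of variables. For each set $S$ in the list, the learner sees $X_S$ on a fresh instance and pays $c(S)=\sum_{i\in S}c_i$, where $c_i>0$. Let $c(A)$ be the total cost and $\bar\theta$ the posterior mean. The objective of Li et al. is
$$J(A)=\mathbb E\,\mathrm{KL}(p_\theta\|p_{\bar\theta})=\sum_{w,x}\mathbb E\big[\pi_w\,\ell(\theta_{wx},\bar\theta_{wx})\big],\qquad \ell(p,q)=p\ln\frac pq-p+q.\tag{1}$$

A *component* $V$ is a connected component of the graph with directions ignored. Different components have independent parameters and data, so both $J$ and the cost are sums over components. Within $V$, an instance probed on $S$ is *complete* if $S=V$ and *partial* if $\emptyset\ne S\subsetneq V$.

## 3. Independent Component Model

Every belief net is a union of independent components, so this section places no restriction on the structure.

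### 3.1. The Allocation Algorithm

Let $R_V(n)$ be the risk of component $V$ after $n$ complete instances, and put $\Delta_V(n)=R_V(n)-R_V(n+1)$. We run IGA as follows.

> Start with $n_V=0$ for every component. At each step, choose a component maximizing $\Delta_V(n_V)/c(V)$, and increase its $n_V$ by one.

For independent variables this is the original algorithm. For a connected network it is round-robin.

A budget is *attained* if it is the amount spent after some step. If all components cost the same, every positive multiple of that cost is attained. We call IGA *exactly optimal* at an attained budget $\mathcal B$ if its allocation minimizes $J$ among all allocations of cost at most $\mathcal B$, and no minimizer contains a partial instance.

**Proposition 1.** *For every component and every Dirichlet prior, $\Delta_V(n)$ is positive and strictly decreasing, and $R_V(n)\to0$.*

Li et al. proved diminishing returns for one binary variable with integer pseudo-counts, and conjectured that the property holds more widely. Proposition 1 covers all arities, real pseudo-counts and arbitrary structures. It does not yet exclude partial instances.

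### 3.2. The Optimality Threshold

For $w=(i,u)$, define
$$\xi_{wx}=\mathbf 1\{X_{\mathrm{pa}(i)}=u\}\big(\mathbf 1\{X_i=x\}-\theta_{wx}\big),\qquad 
v_{wx}(S,\theta)=\frac{\mathbb E_\theta\big[\mathbb E_\theta[\xi_{wx}\mid X_S]^2\big]}{\pi_w\theta_{wx}}\in[0,1].$$

**Definition 1.** The *effective dimension* of $S\subseteq V$ is $\delta_\theta(S)=\sum_{w,x}v_{wx}(S,\theta)$, where $w$ ranges over the rows of $V$. Its prior mean is $\delta(S)$.

To interpret this, consider the functions $\xi_{wx}/\sqrt{\pi_w\theta_{wx}}$ in $L^2(p_\theta)$. They span the space $\mathcal T$ of scores of the model. Their Gram matrix is a projection, with diagonal blocks $I-\sqrt{\theta_w}\sqrt{\theta_w}^{\top}$ and zeros elsewhere. Hence
$$\delta_\theta(S)=\mathrm{tr}(\Pi_{\mathcal T}\Pi_S)\le\dim(\Pi_S\mathcal T),\tag{2}$$
where $\Pi_{\mathcal T}$ projects onto $\mathcal T$ and $\Pi_S$ is conditional expectation given $X_S$. In particular, $\delta(V)$ is the number of free parameters of $V$.

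**Assumption B.** For every component $V$ and every $\emptyset\ne S\subsetneq V$,
$$\frac{\delta(S)}{c(S)}<\frac{\delta(V)}{c(V)}.$$

The assumption is vacuous for independent variables.

**Proposition 2 (main result).** *Fix any structure and any positive costs.*

*(a) For any Dirichlet prior satisfying Assumption B, IGA is exactly optimal at every sufficiently large attained budget.*

*(b) If $\delta(S)/c(S)>\delta(V)/c(V)$ for some nonempty subset $S$ of a component $V$, then IGA fails to minimize $J$ at every sufficiently large attained budget.*

*(c) Let $\theta^0$ have positive entries, and suppose Assumption B holds with $\delta_{\theta^0}$ in place of $\delta$. Take the BDe prior $\alpha_{wx}=\nu\,\pi_w(\theta^0)\theta^0_{wx}$. For all sufficiently large $\nu$, IGA is exactly optimal at every attained budget.*

Between two consecutive budgets at which IGA is optimal, the optimal risk lies between the two IGA risks. Stopping at the lower budget therefore loses at most one greedy increment.

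## 4. Particular Distributions

### 4.1. Complete Belief Networks with BDe Priors

Suppose $V$ is a complete graph. Let $K_S$ be the number of joint values of $X_S$, and write $K=K_V$. Here $\mathcal T$ contains every centered function, so (2) gives $\delta(S)=K_S-1$ for every prior. Assumption B becomes
$$\frac{c(S)}{c(V)}>\frac{K_S-1}{K-1}.\tag{3}$$
Uniform costs always satisfy (3), because
$$\frac{K_S-1}{K-1}<2^{|S|-|V|}\le\frac{|S|}{|V|}.$$
Thus, with uniform costs, round-robin is eventually exactly optimal on every complete network, for all arities and even for non-BDe priors.

For a BDe prior, the joint probability table of $V$ is Dirichlet (Heckerman et al., 1995). Suppose its $K$ pseudo-counts are at least $a\ge1$ and sum to $s$. With $L=K/K_S$, define
$$\kappa_S=\frac{(3a+2)L}{3aL+2}\cdot\frac{1+\frac1{3s}+\frac1{2s^2}}{\big(1-\frac1{6a}-\frac1{6s}\big)^2}.$$

**Proposition 3.** *Suppose each component is either a single node with any Dirichlet prior, or a complete graph with a BDe prior as above such that*
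$$\frac{c(S)}{c(V)}\ge\kappa_S\,\frac{K_S-1}{K-1}\qquad\text{for all }\emptyset\ne S\subsetneq V.\tag{4}$$
*Then IGA is exactly optimal at every attained budget.*

Single-node components with unit costs give the Beta–Bernoulli theorem of Li et al. Also, $\kappa_S=1+O(1/a)$, and Proposition 2(b) shows that it cannot be replaced by a constant below 1.

**Proposition 4.** *For a complete BDe component with uniform costs, (4) holds in each of these cases:*

*(i) the variables have a common arity and all joint pseudo-counts are at least 2;*

*(ii) there are at least 11 variables, of any arities, and all joint pseudo-counts are at least 1.*

*For such a network with $d$ nodes and unit costs, $n$ complete instances are therefore the unique optimal allocation of budget $nd$, for every $n\ge1$.*

### 4.2. Chains, Naive Bayes, Weak Priors

**Chains.** Consider $X_1\to\cdots\to X_d$ with common arity $r$ and uniform costs. Every $X_S$ is again a Markov chain, so $\Pi_S\mathcal T$ lies in the score space of a chain on $|S|$ nodes. By (2),
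$$\frac{\delta_\theta(S)}{|S|}\le r(r-1)-\frac{(r-1)^2}{|S|},$$
with equality for $S=V$. The right side increases strictly with $|S|$. Thus Proposition 2(a) applies to every prior, and 2(c) to every positive $\theta^0$.

**Naive Bayes.** Let a fair binary root have $d-1$ children, each agreeing with it with probability $3/4$. Let $S$ be the set of children. Their majority vote recovers the root with error exponentially small in $d$. Consequently
$$\delta_\theta(V)-\delta_\theta(S)=\sum_{w,x}\frac{\mathbb E_\theta\mathrm{Var}_\theta(\xi_{wx}\mid X_S)}{\pi_w\theta_{wx}}\longrightarrow0,$$
since there are $O(d)$ terms and each denominator is at least $1/8$. As $\delta_\theta(V)=2d-1$, for large $d$ we have $\delta_\theta(S)/(d-1)>2>\delta_\theta(V)/d$. The function $\delta_\theta(S)$ is bounded and continuous, so the inequality persists for a strong BDe prior centered here. By Proposition 2(b), round-robin is then suboptimal at all large attained budgets, despite uniform costs.

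**Weak priors.** Proposition 4 needs some lower bound on the pseudo-counts. Take binary $X\to Y$, joint pseudo-counts $(1,\varepsilon,\varepsilon,1)$, unit costs and budget 2. Let $R_X(n)$ be the risk for $X$ alone.

One complete instance has risk at least $R_X(1)$. Two probes of $X$ have risk at most $R_X(2)$ plus the entropy of a Bernoulli$(\varepsilon/(1+\varepsilon))$ variable. As $\varepsilon\to0$, this entropy vanishes, whereas $R_X(1)-R_X(2)$ has a positive limit. So the two probes of $X$ win. Proposition 6 of Li et al. therefore also needs a restriction if arbitrary real pseudo-counts are allowed.

## 5. Conclusions

Exact optimality of greedy allocation does not require independent variables. At large attained budgets it is decided, up to ties, by whether each whole component offers the most effective dimension per unit cost. For strong BDe priors, and for complete components satisfying (4), optimality extends to every attained budget.

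Several questions remain. The thresholds on the budget and on $\nu$ in Proposition 2 are not explicit, and ties in Assumption B are unresolved. We have not found the smallest pseudo-count that suffices in Proposition 4(i), even for two nodes. All our comparisons are with non-sequential allocations; Li et al. show that sequential policies can do better even for independent variables.

## Appendix: Proofs

Unless several components are mentioned, we work in one component and omit its subscript. Let $F_n$ denote $n$ complete instances. Write $\alpha^n_{wx}$, $s^n_w$ and $\mu^n_{wx}$ for the posterior pseudo-counts, row totals and means. Given $F_n$, the rows are independent Dirichlet vectors.

### A.1. Proof of Proposition 1

For $p\sim\mathrm{Beta}(y,b)$, put $s=y+b$ and $\mu=y/s$. With $\psi$ the digamma function, let
$$H(y,b)=\mathbb E\,\ell(p,\mu)=\mu\big(\zeta(y)-\zeta(s)\big),\qquad \zeta(y)=\psi(y+1)-\ln y.$$
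Define the one-step gain $G(y,b)=H(y,b)-\mu H(y+1,b)-(1-\mu)H(y,b+1)$. The terms $\mathbb E[p\ln p]$ cancel, leaving
$$G(y,b)=\frac{\mu}{s+1}\Big[(y+1)\ln\big(1+\tfrac1y\big)-(s+1)\ln\big(1+\tfrac1s\big)\Big]
=\int_0^1\frac{(1-t)\,yb\,dt}{s(s+1)(y+t)(s+t)}.$$
Jensen's inequality for the density $2(1-t)$ gives the first bound below, and the second is immediate:
$$\frac{1-\mu}{2(1+\frac1{3y})(s+\frac13)(s+1)}\le G(y,b)\le\frac{1-\mu}{2s^2}.\tag{5}$$

The integrand for $\mu G(y+1,b)+(1-\mu)G(y,b+1)$ is
$$\frac{(1-t)\,yb}{s(s+1)(s+2)(s+1+t)}\Big[\frac{y+1}{y+1+t}+\frac{b+1}{y+t}\Big].$$
The bracket is at most $(s+2)/(y+t)$. Therefore
$$\mu G(y+1,b)+(1-\mu)G(y,b+1)<G(y,b).\tag{6}$$

Let $H^n_{wx}$ and $G^n_{wx}$ be these functions at $(\alpha^n_{wx},s^n_w-\alpha^n_{wx})$. Given $F_n$ and the other rows, the next instance updates row $w$ with probability $\pi_w$. If it does, it has value $x$ with probability $\mu^n_{wx}$. Thus
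$$R(n)=\sum_{w,x}\mathbb E[\pi_wH^n_{wx}],\qquad \Delta(n)=\sum_{w,x}\mathbb E[\pi_w^2G^n_{wx}]>0.\tag{7}$$
The same conditioning, with (6), gives $\Delta(n+1)<\Delta(n)$.

Finally, $\mu^n_{wx}\to\theta_{wx}$ almost surely. Bounded convergence gives $\mathbb EH^n_{wx}=\mathbb E[\theta_{wx}\ln\theta_{wx}-\mu^n_{wx}\ln\mu^n_{wx}]\to0$, so $R(n)\to0$. ∎

### A.2. A Lower Bound for Partial Data

**Lemma 1.** *For $z,m>0$ and $0\le\gamma\le1$,*
$$\ell(z,m^3)+3\gamma(m-1)(z-1)\ge(2\gamma-\gamma^2)\,\ell(z,1).$$

*Proof.* By continuity, assume $0<\gamma<1$. Put
$$\beta=(1-\gamma)^2,\qquad P=3\ln m-3\gamma(m-1),\qquad Q=m^3-3\gamma m+\gamma+\gamma^2.$$
The AM–GM inequality gives $Q>0$. The left side of the claim minus its right side equals $\beta(z\ln z-z)-zP+Q$. Its minimum over $z$ is $Q-\beta e^{P/\beta}$.

It suffices to show that $f(m)=\beta\ln(Q/\beta)-P$ is nonnegative. We have $f(1)=0$ and
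$$f'(m)=\frac{3\beta(m^2-\gamma)}{Q}-\frac{3(1-\gamma m)}m=\frac{3\gamma(m-1)^3(m+1+\gamma)}{mQ}.$$
So $f$ is minimized at $m=1$. ∎

Define
$$W_N(S)=\frac12\sum_{w,x}\mathbb E\left[\Big(\frac{\pi_w}{s^N_w}\Big)^2\Big(\frac{\theta_{wx}}{\mu^N_{wx}}\Big)^{2/3}v_{wx}(S,\theta)\right].$$

**Lemma 2.** *Suppose the data consist of $F_N$ and further instances probed on $S_1,\dots,S_k$. Every estimator $q$ of $\theta$ with positive entries satisfies*
$$\mathbb E\,\mathrm{KL}(p_\theta\|p_q)\ge\frac{R(N)^2}{R(N)+\sum_jW_N(S_j)}.\tag{8}$$
*The same holds if each $X_{S_j}$ is replaced, here and in the definition of $v$, by any fixed function of the instance.*

*Proof.* Condition on $F_N$, and call the remaining data $Z$. Fix $(w,x)$ and abbreviate $p=\theta_{wx}$, $\mu=\mu^N_{wx}$, $s=s^N_w$, $\pi=\pi_w$ and $z=p/\mu$.

Let $\eta$ consist of the other rows and the ratios $\theta_{wx'}/(1-p)$ for $x'\ne x$. Then $p\sim\mathrm{Beta}(s\mu,s(1-\mu))$ is independent of $\eta$, and $\pi$ is a function of $\eta$. Let $\partial$ denote the operator $p(1-p)\,d/dp$ at fixed $\eta$. For a polynomial $f$, integration by parts gives
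$$\mathbb E[(p-\mu)f\mid\eta]=\mathbb E[\partial f\mid\eta]/s.\tag{9}$$
The boundary terms vanish for all positive pseudo-counts.

Since $\partial\ln p_\theta(X)=\xi_{wx}$, we have $\partial\ln p_\theta(X_S)=\mathbb E_\theta[\xi_{wx}\mid X_S]$. The instances are independent given $\theta$, so the score $U=\partial\ln P_\theta(Z)$ satisfies
$$\mathbb E_\theta U=0,\qquad \mathbb E_\theta U^2=\pi p\sum_jv_{wx}(S_j,\theta).\tag{10}$$

Put $g=(q_{wx}/\mu)^{1/3}$ and $m(\theta)=\mathbb E_\theta g$. Then $m$ is a polynomial and $\partial m=\mathrm{Cov}_\theta(g,U)$. The function $y\mapsto\ell(z,y^3)$ has second derivative $6y+3z/y^2\ge9z^{1/3}$. Strong convexity and Lemma 1 give
$$\mathbb E_\theta\,\ell(z,g^3)\ge(2\gamma-\gamma^2)\ell(z,1)-3\gamma(m-1)(z-1)+\tfrac92z^{1/3}\mathrm{Var}_\theta g.$$

Multiply by $\pi\mu$ and integrate over $\theta$. By (9), we may replace $(m-1)(z-1)$ inside the integral by $\mathrm{Cov}_\theta(g,U)/(s\mu)$. By Cauchy–Schwarz and AM–GM,
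$$\frac{3\gamma\,\mathrm{Cov}_\theta(g,U)}{s\mu}\le\tfrac92z^{1/3}\mathrm{Var}_\theta g+\frac{\gamma^2\,\mathbb E_\theta U^2}{2s^2\mu^2z^{1/3}}.$$
Using (10) and the homogeneity of $\ell$, we obtain
$$\mathbb E[\pi\ell(p,q_{wx})]\ge(2\gamma-\gamma^2)\,\mathbb E[\pi\ell(p,\mu)]-\frac{\gamma^2}{2s^2}\sum_j\mathbb E\big[\pi^2z^{2/3}v_{wx}(S_j,\theta)\big].$$

Sum over $(w,x)$ and average over $F_N$, keeping $\gamma$ constant. With $W=\sum_jW_N(S_j)$, the risk is at least $(2\gamma-\gamma^2)R(N)-\gamma^2W$. Taking $\gamma=R(N)/(R(N)+W)$ proves (8). The argument used only that each observation is a fixed function of its instance. ∎

### A.3. From the Lower Bound to Optimality

Let $\bar R$ be the piecewise linear interpolation of $R$. It is convex by Proposition 1.

**Lemma 3.** *Suppose $N\ge0$ and $h>0$ satisfy*
$$\frac1{R(n+1)}-\frac1{R(n)}\ge h\quad(n\ge N),\qquad 
\frac{W_N(S)}{R(N)^2}\Big(\frac1h+R(N)\Big)\le\frac{c(S)}{c(V)}\quad(\emptyset\ne S\subsetneq V).\tag{11}$$
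*Then every allocation $A$ with exactly $N$ complete instances and at least one partial instance satisfies*
$$J(A)>\bar R\big(c(A)/c(V)\big).\tag{12}$$

*Proof.* Let $u=c(A)/c(V)-N>0$, $k=\lceil u\rceil$ and $\beta=hR(N)$. Lemma 2 and the second condition give
$$R(N)-J(A)\le R(N)\frac{u\beta}{1+(u+1)\beta}.$$
The first condition gives $R(N+k)\le R(N)/(1+k\beta)$. By convexity,
$$R(N)-\bar R(N+u)\ge\frac uk\big(R(N)-R(N+k)\big)\ge R(N)\frac{u\beta}{1+k\beta}.$$
Since $k<u+1$, (12) follows. ∎

**Lemma 4.** *Let $\lambda$ be the ratio chosen in IGA's last step at an attained budget $\mathcal B$. Suppose that, in every component $V$, each allocation containing a partial instance satisfies*
$$J(A)+\lambda c(A)>\min_{n\ge0}\{R_V(n)+\lambda n\,c(V)\}.\tag{13}$$
*Then IGA is exactly optimal at $\mathcal B$. Moreover, (12) implies (13) for every $\lambda>0$.*

*Proof.* By Proposition 1, the increments IGA has bought have ratios at least $\lambda$, and all others have ratios at most $\lambda$. So its count $n_V$ attains the minimum in (13).

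Summing over components shows that every allocation on the network satisfies
$$J(A)+\lambda c(A)\ge J(A_{\rm IGA})+\lambda\mathcal B,$$
strictly if it contains a partial instance. Now use $c(A)\le\mathcal B$. For the last claim, the piecewise linear function $\bar R(u)+\lambda u\,c(V)$ attains its minimum at an integer. ∎

### A.4. Proof of Proposition 2

Write $D=\delta(V)$.

**Lemma 5.** *For a fixed prior, put $T=n$. As $n\to\infty$,*
$$T^2\Delta(n)\to D/2,\qquad TR(n)\to D/2,\qquad T^2W_n(S)\to\delta(S)/2.$$
*For the priors in part (c), put $T=\nu+n$. The same limits hold as $\nu\to\infty$, uniformly in $n\ge0$, with $\delta_{\theta^0}$ in place of $\delta$.*

*Proof.* Let $Y=T\pi_w/s^n_w$ and $z=\theta_{wx}/\mu^n_{wx}$. Given $\theta$, we have $s^n_w=s^0_w+M$ with $M\sim\mathrm{Bin}(n,\pi_w)$. The binomial formula gives
$$\mathbb E_\theta\frac1{(M+1)\cdots(M+k)}\le(n\pi_w)^{-k}\qquad(n\ge1).$$
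So every moment of $n\pi_w/s^n_w$ is bounded, uniformly when $s^0_w$ is bounded away from zero. In part (c), the extra term $\nu\pi_w/s^n_w$ is at most $1/\pi_w(\theta^0)$. Thus every moment of $Y$ is bounded in both settings.

By Chebyshev's inequality, $Y\to1$, $z\to1$ and $\alpha^n_{wx}\to\infty$ in probability. In part (c) this holds along every sequence of pairs $(\nu,n)$ with $\nu\to\infty$, along which also $\theta\to\theta^0$ in probability.

By (5), $T^2\pi_w^2\sum_xG^n_{wx}$ tends in probability to half the number of free parameters in row $w$. It is bounded by a constant times $Y^2$. Uniform integrability and (7) give the first limit. The second follows from $R(n)=\sum_{k\ge n}\Delta(k)$.

For the third, $\mathbb Ez=1$, so Hölder's inequality gives
$$\mathbb E\big[(Y^2z^{2/3})^{5/4}\big]\le(\mathbb EY^{15})^{1/6}.$$
Thus $Y^2z^{2/3}$ is uniformly integrable. Since $v_{wx}$ is bounded and continuous at positive $\theta$, the limit follows. ∎

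**Parts (a) and (c).** Single-node components have no partial instances, so consider a larger component. Choose $\varepsilon\in(0,1/2)$ such that $\delta(S)/c(S)\le(1-2\varepsilon)D/c(V)$ for every proper nonempty $S$, using $\delta_{\theta^0}$ in part (c). Put $h=2(1-\varepsilon)/D$. Lemma 5 gives
$$\frac1{R(n+1)}-\frac1{R(n)}=\frac{\Delta(n)}{R(n)R(n+1)}\to\frac2D,\qquad \frac{W_n(S)}{R(n)^2}\to\frac{2\delta(S)}{D^2},\qquad R(n)\to0.$$
In part (c), (11) therefore holds for every $N\ge0$ once $\nu$ is large. Lemmas 3 and 4 finish that case.

In part (a), (11) holds for all $N\ge N_0$, for some $N_0$. It remains to handle allocations with fewer than $N_0$ complete instances. Give the estimator extra complete instances to reach $N_0$, which it may ignore. With $u=c(A)/c(V)$, Lemma 2 yields
$$J(A)\ge\frac1{1/R(N_0)+hu}.$$
Since $u\bar R(u)\to D/2<1/h$, this proves (12) for $u\ge u_0$, where $u_0$ does not depend on $A$.

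For $u<u_0$, the display bounds $J(A)$ below by a positive constant. The right side of (13) tends to zero as $\lambda\to0$. Hence, for all small enough $\lambda$, (13) holds for every allocation containing a partial instance.

IGA's last ratio tends to zero as $\mathcal B\to\infty$, because only finitely many increments have ratio above any given positive number. Lemma 4 now proves (a).

**Part (b).** Fix $k$. Let $A_N$ consist of $F_N$ and $k$ instances probed on $S$, whose values we call $Z$. We claim
$$N^2\big(R(N)-J(A_N)\big)\to k\,\delta(S)/2.\tag{14}$$

Use the notation of Lemma 2 for one pair $(w,x)$. Put $q=\mathbb E[p\mid F_N,Z]$ and $\rho=q/\mu-1$. Applying (9) to the probability of each value of $Z$ gives
$$\rho=\mathbb E[U\mid F_N,Z]/(s\mu).\tag{15}$$
Also $\ell(p,\mu)-\ell(p,q)=(p-\mu)\ln(1+\rho)-\mu(\rho-\ln(1+\rho))$. Another application of (9) shows that this pair contributes $\mathbb E\Gamma_N$ to $R(N)-J(A_N)$, where
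$$\Gamma_N=\mathbb E\Big[\frac{\pi U}{s}\ln(1+\rho)-\pi\mu\big(\rho-\ln(1+\rho)\big)\,\Big|\,F_N\Big].$$

Almost surely, the posterior given $F_N$ concentrates at the true positive $\theta$, and $s/N\to\pi$. There are finitely many values of $Z$, and both $P_\theta(Z)$ and $UP_\theta(Z)$ are polynomials in $\theta$. By (15), $N\rho\to U/(\pi p)$ for each value of $Z$. Therefore, almost surely,
$$N^2\Gamma_N\to\frac{\mathbb E_\theta U^2}{2\pi p}=\frac k2\,v_{wx}(S,\theta).$$

It remains to justify taking expectations. Below, $C$ denotes constants independent of $N$ and the data. Observing $k$ more complete instances multiplies each posterior mean by a factor between $(1+k/\alpha_{\min})^{-1}$ and $1+k/\alpha_{\min}$, where $\alpha_{\min}$ is the smallest prior pseudo-count. Also, $\pi$ is a sum of products of at most $d$ parameters from distinct rows. Averaging over completions of $Z$ gives
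$$1+\rho\ge1/C,\qquad \mathbb E[\pi\mid F_N,Z]\le C\,\mathbb E[\pi\mid F_N].$$
In particular, $|\ln(1+\rho)|\le C|\rho|$ and $0\le\rho-\ln(1+\rho)\le C\rho^2$. By (10) and (15),
$$\mathbb E[\pi U^2\mid F_N]\le k\mu\,\mathbb E[\pi^2\mid F_N],\qquad \mathbb E[\mu\rho^2\mid F_N]\le k\,\mathbb E[\pi\mid F_N]/s^2.$$
Consequently
$$N^2|\Gamma_N|\le CN^2\,\mathbb E\Big[\frac{\pi U^2}{s^2\mu}+\pi\mu\rho^2\,\Big|\,F_N\Big]\le C\,\mathbb E\big[(N\pi/s)^2\mid F_N\big].$$
The last expression is bounded in $L^2$, by the proof of Lemma 5. This proves (14).

Choose positive integers $j,k$ with $kc(S)\le jc(V)$ and $k\delta(S)>jD$. Lemma 5 gives $N^2(R(N)-R(N+j))\to jD/2$. By (14), $J(A_N)<R(N+j)$ for all large $N$, at no greater cost. IGA's count $n_V$ tends to infinity with the budget, since its last ratio tends to zero and every increment is positive. Replacing $j$ of those instances by $k$ partial ones therefore improves its allocation. ∎

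### A.5. Proof of Proposition 3

By Lemma 4, it suffices to prove (12) for each complete component with at least two nodes. Conditioning on complete instances preserves the lower bound $a$ and increases $s$, which decreases $\kappa_S$. Averaging the posterior version of $\bar R(u)$ over $F_N$ gives $\bar R(N+u)$. It is therefore enough to treat allocations with no complete instances.

Regard the component as one variable with $K$ values and a single Dirichlet row. This leaves $R(n)$ unchanged: with complete data, the posterior mean of the table is the product of the posterior means of the rows. The distribution $p_{\bar\theta}$ in (1) is one estimator of the table, and $X_S$ is a fixed function of the single variable. Thus Lemmas 2 and 3 apply in this representation. We verify (11) at $N=0$.

**Step 1: the initial risk.** We use the standard bounds (see Alzer, 1997), valid for $y>0$:
$$\frac1y+\frac1{2y^2}+\frac1{6y^3}-\frac1{30y^5}<\psi'(y)<\frac1y+\frac1{2y^2}+\frac1{6y^3}.$$
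Since $-\zeta'(y)=1/y+1/y^2-\psi'(y)$, for $y\ge1$ they give
$$\frac1{2y^2}-\frac1{6y^3}\le-\zeta'(y)\le\frac1{2(y+1/6)^2}.$$
For the upper bound, put $t=1/y\le1$ and note that
$$\Big(1-\frac t3+\frac{t^3}{15}\Big)\Big(1+\frac t6\Big)^2=1-\frac{t^2(45-31t-12t^2-t^3)}{540}\le1.$$
Integrating from $y$ to $s$ yields, with $\mu=y/s$,
$$\frac{1-\mu}{2s}\Big(1-\frac1{6y}-\frac1{6s}\Big)\le H(y,s-y)\le\frac{1-\mu}{2\sigma},\qquad \sigma=\Big(1+\frac1{6y}\Big)\Big(s+\frac16\Big)\ge s.\tag{16}$$
Put $\omega=1-\frac1{6a}-\frac1{6s}$. Summing over the cells of the table gives
$$\frac{(K-1)\omega}{2s}\le R(0)\le\frac{K-1}{2s}.\tag{17}$$

**Step 2: complete instances.** With $\tau=(s+1/6)/(6y)$, direct expansion gives
$$\Big(1+\frac1{3y}\Big)\Big(s+\frac13\Big)(s+1)-\sigma-\sigma^2=\tau-\tau^2+\frac5{36}+\frac5{108y}<\frac12.$$
Put $\chi=1+1/(2s^2)$. By (5) and (16), each cell satisfies
$$G\ge\frac{1-\mu}{2(\sigma+\chi\sigma^2)}\ge\frac{H^2}{H+\chi(1-\mu)/2}.$$
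The same $\chi$ works after any number of complete instances, since the total pseudo-count only grows. Sum over cells, average over $F_n$, and apply Cauchy–Schwarz to get
$$\Delta(n)\ge\frac{R(n)^2}{R(n)+\chi(K-1)/2}.$$
Rearranging gives the first condition in (11), with $h=2/(\chi(K-1))$.

**Step 3: partial instances.** Observing $X_S$ partitions the table into $K_S$ classes $C$, each with $L$ cells. Write $\theta_C$ and $\alpha_C$ for sums over a class. For $x\in C$, we have $v_x(S,\theta)=\theta_x(1-\theta_C)/\theta_C$.

Put $\mu_x=\alpha_x/s$ and $z_x=\theta_x/\mu_x$. The ratio $\theta_x/\theta_C$ is independent of $\theta_C\sim\mathrm{Beta}(\alpha_C,s-\alpha_C)$. Taking a ratio of Beta integrals gives
$$W_0(S)=\frac1{2s^2}\sum_C\frac{s-\alpha_C}{\alpha_C+2/3}\sum_{x\in C}\mu_x\,\mathbb Ez_x^{5/3}.$$
Since $z^{5/3}\le(z+2z^2)/3$,
$$\mu_x\,\mathbb Ez_x^{5/3}\le\frac13\Big(\frac{\alpha_x}s+\frac{2(\alpha_x+1)}{s+1}\Big)\le\frac{(\alpha_x+2/3)(s+1/3)}{s(s+1)}.$$
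As $\alpha_C\ge aL$, we have
$$\frac{\alpha_C+2L/3}{\alpha_C+2/3}\le\Lambda:=\frac{(3a+2)L}{3aL+2}.$$
Using $\sum_C(s-\alpha_C)=s(K_S-1)$, we obtain
$$W_0(S)\le\frac{\Lambda(K_S-1)(s+1/3)}{2s^2(s+1)}.$$

Combining this with (17) gives
$$\frac{W_0(S)}{R(0)^2}\Big(\frac1h+R(0)\Big)\le\frac{K_S-1}{K-1}\cdot\frac{\Lambda}{\omega^2}\cdot\frac{(s+1/3)(\chi+1/s)}{s+1}\le\kappa_S\frac{K_S-1}{K-1}.$$
By (4), the second condition in (11) holds. ∎

### A.6. Proof of Proposition 4

Let $d=|V|$ and $k=|S|$. We must show $\kappa_S(K_S-1)/(K-1)\le k/d$.

**(i)** Take $a=2$, so $s\ge8$. The second factor of $\kappa_S$ is at most
$$\Big(1+\frac1{24}+\frac1{128}\Big)\Big(\frac{48}{43}\Big)^2<1.31.$$
The first factor is $4L/(3L+1)$. Hence $\kappa_S<3/2$ when $L=2$, and $\kappa_S<2$ always.

For arity $r$, put $\varphi(k)=(r^k-1)/k$. The claim is that $\varphi(d)/\varphi(k)\ge\kappa_S$. For $r=2$, the ratios $\varphi(k+1)/\varphi(k)$ are $3/2$ at $k=1$ and $14/9$ at $k=2$, and they exceed $2k/(k+1)\ge3/2$ afterwards. For $r\ge3$, the ratio is $(r+1)/2\ge2$ at $k=1$, and it exceeds $rk/(k+1)\ge2$ afterwards. So $\varphi(d)/\varphi(k)\ge3/2$ when $L=2$, and it is at least 2 otherwise.

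**(ii)** Take $a=1$, so $s\ge2^{11}$ and the second factor of $\kappa_S$ is below $1.45$. Put $j=d-k$. Since $L\ge2^j$,
$$\kappa_S\frac{K_S-1}{K-1}<\frac{\kappa_S}{L}<\frac{7.25}{3\cdot2^j+2}.$$
For $j=1,2,3$, the last expression is below $1-j/11\le k/d$. For $j\ge4$, it is below $1/(j+1)\le k/d$. ∎
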